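\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\E{\mathcal{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{The sign of the error in gradient density estimation\\ from the power spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the power spectrum of $\exp(iS/\tau)$, which tends to the distribution of $\nabla S$ as $\tau\to0$, errs in a definite direction at every $\tau>0$. Let $\nabla S$ be smooth and periodic, and sample the spectrum on its Fourier grid. In every dimension, the error in the mean of $g(\partial_eS)$ equals $\frac{\tau^2}{24}g^{(4)}(\xi)$ times the mean of $(\partial_e^2S)^2$, for some $\xi$. The error is nonnegative for all $S$ and $\tau$ precisely when $g^{(4)}\ge0$, and halving $\tau$ then never increases it. The proof is a sum-of-squares identity. It also yields the sharp inequality $\|\nabla\phi\|_p^p\le\sum|n|^p|\hat\phi(n)|^2$ for unimodular functions on a torus and $p\ge3$, all its extremals for $p=3$, and sharp coefficient inequalities for inner functions.
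\end{abstract}

\noindent\textbf{Keywords:} density estimation; power spectrum; wave functions; Peano kernel; circle-valued maps; Blaschke products

\noindent\textbf{AMS subject classifications:} Primary 42B05, 60E15; Secondary 46E35, 30J10, 62G07

\section{Introduction}

An estimator whose error has a known sign provides a bound as well as an approximation. This paper looks for such a sign in the \emph{wave function method} of Gurumoorthy, Rangarajan and Corring \cite{GRC}. Given a smooth real function $S$ on a compact set $\Omega\subset\R^d$, the method forms
\begin{equation}\label{eq:F}
F_\tau(u)=\frac{1}{(2\pi\tau)^{d/2}|\Omega|^{1/2}}\int_\Omega e^{i(S(x)-u\cdot x)/\tau}\,dx,
\qquad P_\tau=|F_\tau|^2 .
\end{equation}
Under nondegeneracy assumptions, it is shown in \cite{GRC} that local averages of $P_\tau$ converge as $\tau\to0$ to those of the density of $\nabla S(X)$, where $X$ is uniform on $\Omega$. The case $d=1$ is treated in \cite{GRB}. Any computation, however, uses a fixed $\tau$. We therefore ask: \emph{which statistics of the gradient does the power spectrum overestimate, whatever $S$ and $\tau$ may be?}

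In communication theory, the limit $\tau\to0$ is known as Woodward's theorem on wideband frequency modulation, and corrections to it were studied by Blachman and McAlpine \cite{BM}. In semiclassical analysis it is the computation of the Wigner measure of a WKB state \cite{LP}. Exact relations between low moments of the spectrum and of the instantaneous frequency are also classical \cite{Mandel,Cohen}. We know of no earlier result that orders the two distributions.

The order that turns out to be relevant is the $4$-convex order \cite{DLS}, which compares measures on functions with a nonnegative fourth derivative. Hein\"avaara \cite{Hein} has recently compared classical and free convolution in the same order. Our proof compares a unimodular function $\phi$ with $\phi^2$ in the $H^{3/2}$ seminorm. The closest comparison known to us is due to Martino, Mazowiecka and Schikorra \cite[Lemma 2.13]{MMS}, who bound an $H^{1/2}$ defect of $\phi^n$ by that of $\phi$. Neither result is used below.

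\subsection{Main Contribution}

We take $\Omega$ to be a cube and $\nabla S$ to be periodic. Let $\nu$ be the law of $\nabla S(X)$, and let $\nu_\tau$ be the power spectrum sampled on its Fourier grid, as defined in \eqref{eq:nu}. Write $\av{\cdot}$ for the mean over $\Omega$ and $\partial_e=e\cdot\nabla$. Theorem~\ref{thm:main} shows that for \emph{every} $\tau>0$, every $e\in\R^d$ and every test function $g$,
\begin{equation}\label{eq:mvt}
\int g(e\cdot u)\,d\nu_\tau(u)-\int g(e\cdot u)\,d\nu(u)
=\frac{\tau^2}{24}\,g^{(4)}(\xi)\,\av{(\partial_e^2S)^2}
\end{equation}
for some $\xi\in\R$. There is no remainder term and no assumption on the Hessian of $S$. Thus the method has an error formula of the same type as Simpson's rule.

This answers our question for all statistics of a directional derivative, and so answers it completely when $d=1$. When $d\ge2$, a nonnegative fourth derivative along every line is still necessary for a general statistic of $\nabla S$, and we show that it is no longer sufficient. Section~\ref{sec:domains} gives a version for other domains.

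\subsection{Significance}

Knowing the sign has three kinds of consequences that a limit theorem does not provide.
\begin{itemize}
\item \emph{Guaranteed bounds.} A single spectrum, at any $\tau$, bounds $\av{|\nabla S|^p}$ from above for every $p\ge3$. It also bounds the tails of each directional derivative. Halving $\tau$ never worsens these bounds.
\item \emph{A sharp Sobolev inequality.} The Gagliardo--Nirenberg inequality \cite{BrM} bounds $\|\nabla\phi\|_p^p$ by an unspecified multiple of $\|\phi\|_{H^{p/2}}^2$ when $|\phi|=1$ and $p\ge2$. Theorem~\ref{thm:sob} shows that, with the Fourier seminorm, the best constant is $1$ exactly when $p=2$ or $p\ge3$. The cases $p=2,4$ are elementary. At the endpoint $p=3$ every finite Blaschke product is an extremal.
\item \emph{Sharp inequalities for inner functions.} For $\frac12<p<1$, Ahern \cite{Ahern} showed that an inner function $\Theta=\sum\theta_nz^n$ has $\Theta'$ in the Hardy space of exponent $p$ if and only if $\sum n^p|\theta_n|^2<\infty$. Theorem~\ref{thm:inner} gives a comparison with constant $1$, and a lower bound for the entropy of $\Theta$ in terms of its coefficients.
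\end{itemize}

\section{Existence of an Error Kernel for the Sampled Power Spectrum}

Let $\Omega=[0,2\pi]^d$, identified with the torus $\T^d$. We call $S$ \emph{admissible} if
\[
S(x)=b\cdot x+S_0(x),\qquad b\in\R^d,\quad S_0\in C^\infty(\T^d;\R).
\]
Let $a_n$, $n\in\Z^d$, be the Fourier coefficients of $e^{iS_0/\tau}$. They decrease rapidly, and \eqref{eq:F} gives $F_\tau(b+\tau n)=\tau^{-d/2}a_n$. The \emph{sampled power spectrum} is the probability measure
\begin{equation}\label{eq:nu}
\nu_\tau=\sum_{n\in\Z^d}\tau^dP_\tau(b+\tau n)\,\delta_{b+\tau n}
=\sum_{n\in\Z^d}|a_n|^2\,\delta_{b+\tau n}.
\end{equation}
Sampling removes the slowly decaying tails created by the cutoff at $\partial\Omega$. For instance, if $S=0$, then $P_\tau$ has an infinite first absolute moment, whereas $\nu_\tau=\nu=\delta_0$.

For continuous functions $f$ on $\R^d$ and $g$ on $\R$, both of polynomial growth, define the errors
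\[
\E_\tau(f)=\int f\,d\nu_\tau-\av{f(\nabla S)},\qquad
\E_{\tau,e}(g)=\E_\tau\bigl(u\mapsto g(e\cdot u)\bigr).
\]
A \emph{test function} is a real $C^4$ function whose fourth derivatives have polynomial growth. The following three lemmas are proved in Appendix~\ref{app:lemmas}. The first two are standard in substance.

\begin{lemma}[Moment Lemma]\label{lem:moment}
We have $\E_{\tau,e}(t^j)=0$ for $j=0,1,2,3$, and $\E_{\tau,e}(t^4)=\tau^2\av{(\partial_e^2S)^2}$. For each $c\in\R$, $\E_{\tau,e}(|t-c|^3)\to0$ as $\tau\to0$.
\end{lemma}

Fix $e\in\R^d$. Since cubic polynomials have zero error, the following three definitions of the \emph{error kernel} agree:
\begin{equation}\label{eq:K}
K_\tau(c)=\tfrac1{12}\E_{\tau,e}\bigl(|t-c|^3\bigr)
=\tfrac16\E_{\tau,e}\bigl((t-c)_+^3\bigr)
=\tfrac16\E_{\tau,e}\bigl((c-t)_+^3\bigr).
\end{equation}
In the language of numerical integration, $K_\tau$ is the Peano kernel of $\E_{\tau,e}$.

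\begin{lemma}[Kernel Lemma]\label{lem:kernel}
The function $K_\tau$ is continuous and rapidly decreasing. If $g$ is a test function, or $g(t)=|t|^p$ with $p>3$, then
\begin{equation}\label{eq:peano}
\E_{\tau,e}(g)=\int_\R g^{(4)}(c)K_\tau(c)\,dc .
\end{equation}
In particular, $\int K_\tau=\frac{\tau^2}{24}\av{(\partial_e^2S)^2}$.
\end{lemma}

\begin{lemma}[Line Lemma]\label{lem:line}
Let $n\in\Z^d\setminus\{0\}$ and $S(x)=b\cdot x+2\epsilon\tau\cos(n\cdot x)$. Let $f$ be continuous, of polynomial growth, and $C^4$ near the segment $[b-\tau n,b+\tau n]$. Then
\[
\lim_{\epsilon\to0}\epsilon^{-2}\E_\tau(f)=\tfrac{\tau^4}{12}\,\partial_n^4f(\xi)
\]
for some $\xi$ on that segment. Consequently, if a test function $f$ has $\E_\tau(f)\ge0$ for all admissible $S$ and all $\tau>0$, then
\begin{equation}\label{eq:line}
\partial_k^4f(u)\ge0\qquad\text{for all }u,k\in\R^d.
\end{equation}
\end{lemma}

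\section{Positivity of the Error Kernel}

For $s\ge0$, let $\kappa_s(x)=\max(-s,\min(x,s))$ be $x$ clipped to $[-s,s]$. Given $S,\tau,e$ and $c\in\R$, set
\begin{equation}\label{eq:W}
y_n=e\cdot(b+\tau n)-c,\qquad
W_r(s)=\sum_{n\in\Z^d}\kappa_s\Bigl(\frac{y_{n+r}+y_n}{2}\Bigr)a_{n+r}\overline{a_n}\quad(r\in\Z^d).
\end{equation}

\begin{theorem}\label{thm:main}
For every admissible $S$ and all $\tau>0$, $e\in\R^d$ and $c\in\R$,
\begin{equation}\label{eq:sos}
K_\tau(c)-K_{\tau/2}(c)=\frac14\sum_{r\in\Z^d}\int_0^{\tau|e\cdot r|/2}|W_r(s)|^2\,ds .
\end{equation}
Moreover $K_\tau\ge K_{\tau/2}\ge K_{\tau/4}\ge\dots\ge0$, and \eqref{eq:mvt} holds for every test function $g$.
\end{theorem}

\begin{corollary}\label{cor:class}
For a test function $g$ on $\R$ and $e\ne0$, the following are equivalent.
\begin{enumerate}
\item $g^{(4)}\ge0$.
\item $\E_{\tau,e}(g)\ge\E_{\tau/2,e}(g)\ge0$ for all admissible $S$ and all $\tau>0$.
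\item $\E_{\tau,e}(g)\ge0$ for all admissible $S$ and all $\tau>0$.
\end{enumerate}
\end{corollary}

Indeed, 1 implies 2 by the theorem and \eqref{eq:peano}, 2 contains 3, and 3 implies 1 by Lemma~\ref{lem:line}. The theorem, \eqref{eq:K} and Markov's inequality also give the tail bound
\[
\Pr\bigl(\partial_eS(X)\ge t\bigr)\le\frac1{(t-c)^3}\int(e\cdot u-c)_+^3\,d\nu_\tau(u)
\qquad(c<t,\ \tau>0).
\]

One might expect the kernel to be monotone in $\tau$, and condition \eqref{eq:line} to be sufficient in every dimension. Both expectations are false, as we prove in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}
\item If $\lambda>1$ is not an integer, there is an admissible $S$, with $d=1$ and $e=1$, for which $K_{1/\lambda}(0)>K_1(0)$.
\item If $d\ge2$, there are a test function $f$ satisfying \eqref{eq:line} and an admissible $S$ for which $\E_1(f)<0$.
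\end{enumerate}
\end{proposition}

\subsection{Brief exposition of the result}

The law $\nu$ has no convenient expression in terms of the coefficients $a_n$. The measure $\nu_{\tau/2}$ does, because halving $\tau$ squares the wave function. Hence $K_\tau-K_{\tau/2}$ can be written as a quartic form in the $a_n$, summed over quadruples with $n_1+n_2=n_3+n_4$.

The wave function has modulus one, so its coefficients have no autocorrelation at nonzero shifts. As a result, any term of the multiplier that depends on only one of $n_1,n_2$ and one of $n_3,n_4$ collapses to a diagonal sum. We find four such terms whose removal leaves a sum of squares. Halving $\tau$ repeatedly then leads from $\nu_\tau$ to $\nu$.

\subsection{Formal Proof of Theorem~\ref{thm:main}}

For real $k,x,y$, define
\[
G_k(x,y)=\int_0^{|k|}\kappa_s(x)\kappa_s(y)\,ds,\qquad
H_k(x)=\begin{cases}|x|^3-3k^2|x|+|k|^3,&|x|\ge|k|,\\ -|k|^3,&|x|\le|k|.\end{cases}
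\]
Note that $H_0(x)=|x|^3$.

\begin{lemma}[Four Frequency Lemma]\label{lem:four}
For all real $m,k,l$,
\begin{multline}\label{eq:four}
H_k(m+l)+H_k(m-l)+H_l(m+k)+H_l(m-k)-4|m|^3\\
=6G_k(m+l,m-l)+6G_l(m+k,m-k).
\end{multline}
\end{lemma}

\begin{proof}
Call the two sides $L$ and $R$. Both are even in each of $m,k,l$ and symmetric in $k,l$. We may therefore assume $m\ge0$ and $k\ge l\ge0$. Direct integration gives
\[
6G_k(x,y)=\begin{cases}
6kxy-3x^2y-y^3,&|y|\le x\le k,\\
3k^2y-y^3,&|y|\le k\le x,\\
\pm2k^3,&x\ge k,\ \pm y\ge k.
\end{cases}
\]
We repeatedly use $(x+y)^3+(x-y)^3=2x^3+6xy^2$.

\smallskip\noindent\textbf{case (i):} $m\ge k+l$. Here $m\pm l\ge k$ and $m\pm k\ge l$, so
\begin{align*}
L&=(2m^3+6ml^2-6k^2m+2k^3)+(2m^3+6mk^2-6l^2m+2l^3)-4m^3\\
&=2k^3+2l^3=R.
\end{align*}

\noindent\textbf{case (ii):} $k-l\le m\le k+l$. Here $|m-l|\le k\le m+l$ and $|m-k|\le l\le m+k$, so
\begin{align*}
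L&=(m+l)^3-3k^2(m+l)+(m+k)^3-3l^2(m+k)-4m^3,\\
R&=3k^2(m-l)-(m-l)^3+3l^2(m-k)-(m-k)^3.
\end{align*}
Thus $L-R=(2m^3+6ml^2)+(2m^3+6mk^2)-6k^2m-6l^2m-4m^3=0$.

\smallskip\noindent\textbf{case (iii):} $m\le k-l$. Here $|m-l|\le m+l\le k$ and $k\pm m\ge l$. Since $3(m+l)^2(m-l)+(m-l)^3=4(m^3-l^3)$, we obtain
\begin{align*}
L&=-2k^3+(2k^3+6km^2-6l^2k+2l^3)-4m^3,\\
R&=6k(m^2-l^2)-4(m^3-l^3)-2l^3,
\end{align*}
and these are equal.
\end{proof}

Consider a quadruple in $\Z^d$ with $n_1+n_2=n_3+n_4$. Abbreviate $y_{n_j}$ to $y_j$, so that $y_1+y_2=y_3+y_4$, and put
\[
m=\frac{y_1+y_2}2,\qquad k=\frac{y_1-y_3}2=\frac{y_4-y_2}2,\qquad l=\frac{y_1-y_4}2=\frac{y_3-y_2}2 .
\]
Then
\[
m+l=\frac{y_1+y_3}2,\quad m-l=\frac{y_2+y_4}2,\quad m+k=\frac{y_1+y_4}2,\quad m-k=\frac{y_2+y_3}2 .
\]
Multiply \eqref{eq:four} by $a_{n_1}a_{n_2}\overline{a_{n_3}a_{n_4}}$ and sum over all such quadruples. Every sum converges absolutely, because the $a_n$ decrease rapidly. Write $M_\tau=\int|e\cdot u-c|^3\,d\nu_\tau(u)$. There are three kinds of terms.

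\smallskip\noindent\emph{The terms containing $H$.} Since $|e^{iS_0/\tau}|^2=1$,
\begin{equation}\label{eq:auto}
\sum_na_n\overline{a_{n+r}}=\begin{cases}1,&r=0,\\0,&r\ne0.\end{cases}
\end{equation}
The term $H_k(m+l)$ depends only on $n_1,n_3$. By \eqref{eq:auto}, summation over $n_2,n_4$ leaves only $n_1=n_3$. Its contribution is therefore $\sum_nH_0(y_n)|a_n|^2=M_\tau$. The other three terms depend only on $(n_2,n_4)$, $(n_1,n_4)$ and $(n_2,n_3)$, respectively. Each contributes $M_\tau$ for the same reason.

\smallskip\noindent\emph{The term $|m|^3$.} If $N=n_1+n_2$, then $m=e\cdot(b+\frac\tau2N)-c$. The sum $\sum_{n_1+n_2=N}a_{n_1}a_{n_2}$ is the $N$th Fourier coefficient of $e^{2iS_0/\tau}$, and the sum over $n_3,n_4$ is its conjugate. So $|m|^3$ contributes $M_{\tau/2}$.

\smallskip\noindent\emph{The terms containing $G$.} Fix $r=n_1-n_3=n_4-n_2$, so that $|k|=\tau|e\cdot r|/2$. For fixed $s$ in the integral defining $G_k(m+l,m-l)$, the sum over $n_3$ is $W_r(s)$ and the sum over $n_2$ is $\overline{W_r(s)}$. This term therefore contributes
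\[
\Sigma=\sum_r\int_0^{\tau|e\cdot r|/2}|W_r(s)|^2\,ds .
\]
Exchanging $n_3$ and $n_4$ shows that $G_l(m+k,m-k)$ also contributes $\Sigma$.

\smallskip
Altogether $4M_\tau-4M_{\tau/2}=12\Sigma$. Since $K_\tau(c)-K_{\tau/2}(c)=\frac1{12}(M_\tau-M_{\tau/2})$, this proves \eqref{eq:sos}. The sequence $K_{2^{-j}\tau}(c)$ is thus nonincreasing. It tends to zero by Lemma~\ref{lem:moment}, so it is nonnegative.

It remains to prove \eqref{eq:mvt}. If $\int K_\tau=0$, then $K_\tau=0$ and both sides vanish by Lemma~\ref{lem:kernel}. Otherwise $K_\tau/\!\int K_\tau$ is a probability density. The mean of $g^{(4)}$ against it lies in the interval $g^{(4)}(\R)$, and Lemma~\ref{lem:kernel} gives \eqref{eq:mvt}. \qed

\subsection{Other domains}\label{sec:domains}

On a general domain, subtracting the transform of the bare aperture takes the place of sampling.

\begin{corollary}
Let $\Omega\subset\R^d$ be compact with nonempty interior. Let $S=b\cdot x+S_0$, where $S_0$ is smooth and supported in that interior, and let $F_\tau^0$ be \eqref{eq:F} for the phase $b\cdot x$. If $g$ is a test function with $g(e\cdot b)=0$ and $g^{(4)}\ge\gamma\in\R$, then
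\[
\int_{\R^d}g(e\cdot u)\,|F_\tau(u)-F_\tau^0(u)|^2\,du-\av{g(\partial_eS)}
\ge\frac{\gamma\tau^2}{24}\av{(\partial_e^2S)^2}.
\]
\end{corollary}

\begin{proof}
Place $\Omega$ in a cube of side $L$ and extend $S_0$ periodically. After rescaling, \eqref{eq:mvt} holds on this cube with the grid $u_n=b+2\pi\tau n/L$. For $n\ne0$, the sampled spectrum gives $u_n$ the mass
\[
\frac{|\Omega|}{L^d}\Bigl(\frac{2\pi\tau}{L}\Bigr)^d|F_\tau(u_n)-F_\tau^0(u_n)|^2 .
\]
Because $g(e\cdot b)=0$, neither $u_0$ nor the complement of $\Omega$ contributes to \eqref{eq:mvt}. Multiply that formula by $L^d/|\Omega|$, use $g^{(4)}\ge\gamma$, and let $L\to\infty$. The Riemann sums converge because $F_\tau-F_\tau^0$ is a Schwartz function.
\end{proof}

\section{Relation between Gradient Norms and Fourier Coefficients of Unimodular Functions}

We now set $\tau=1$ and regard the wave function as the given object. Finite Blaschke products are understood to include the unimodular constants, and $H^s$ denotes the $L^2$ Sobolev space.

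\begin{theorem}\label{thm:sob}
Let $d\ge1$ and $p\ge3$. Every $\phi\in H^{p/2}(\T^d)$ with $|\phi|=1$ almost everywhere satisfies
\begin{equation}\label{eq:sob}
\av{|\nabla\phi|^p}\le\sum_{n\in\Z^d}|n|^p|\hat\phi(n)|^2 ,
\end{equation}
and characters give equality. For $p=3$, equality holds if and only if $\phi(x)=B(e^{ik\cdot x})$ for some $k\in\Z^d$ and some finite Blaschke product $B$.

For $p=2$, \eqref{eq:sob} is an identity. For every other $p\in(0,3)$, it fails for some smooth unimodular $\phi$.
\end{theorem}

The equality case rests on the next lemma, which is proved in Appendix~\ref{app:lemmas}. For $\phi\in L^2(\T)$, write
\[
W^\phi_r(s)=\sum_{n\in\Z}\kappa_s(n+r/2)\,\hat\phi(n+r)\overline{\hat\phi(n)} .
\]

\begin{lemma}[Rigidity Lemma]\label{lem:rigid}
Let $\phi$ be continuous and unimodular on $\T$. If $W^\phi_r=0$ on $[0,r/2]$ for every $r\ge1$, then $\phi$ or $\bar\phi$ is a finite Blaschke product.
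\end{lemma}

\subsection{Proof of Theorem~\ref{thm:sob} in one dimension}

A smooth unimodular $\phi$ equals $e^{iS}$ for an admissible $S$ with $b\in\Z$. Then $\nu_1=\sum|\hat\phi(n)|^2\delta_n$ and $|\phi'|=|S'|$. For $p>3$, \eqref{eq:sob} follows from \eqref{eq:peano} and $K_1\ge0$. For $p=3$, Theorem~\ref{thm:main} with $e=1$ and $c=0$ gives the stronger inequality
\begin{equation}\label{eq:deficit}
\av{|\phi'|^3}+3\sum_{r\in\Z}\int_0^{|r|/2}|W_r^\phi(s)|^2\,ds\le\sum_n|n|^3|\hat\phi(n)|^2 .
\end{equation}

Now let $\phi\in H^{p/2}(\T)$ be unimodular, with Fourier partial sums $\psi_N$. The space $H^{p/2}(\T)$ is a Banach algebra of continuous functions, and $|\psi_N|^2\to1$ in it. By the binomial series, the smooth unimodular functions $\psi_N/|\psi_N|$, defined for large $N$, converge to $\phi$ in $H^{p/2}$. Along a subsequence their derivatives converge almost everywhere. Also, $W_r^\phi(s)$ depends continuously on $\phi\in L^2$. Fatou's lemma therefore extends \eqref{eq:sob} and \eqref{eq:deficit} to $\phi$.

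Suppose equality holds in \eqref{eq:sob} for $p=3$. Each $W_r^\phi$ is continuous in $s$, so \eqref{eq:deficit} and Lemma~\ref{lem:rigid} show that $\phi(x)=B(e^{\pm ix})$. Conversely, a finite Blaschke product $B=e^{iS}$ has $S'=|B'|\ge0$ and no negative frequencies. Equality for $B$ is then the identity $\E_{1,1}(t^3)=0$. Replacing $x$ by $-x$ changes neither side.

For $2<p<3$, apply Lemma~\ref{lem:line} to $f(t)=|t|^p$ with $b=2$ and $n=\tau=1$. Since $f^{(4)}<0$ on $[1,3]$, \eqref{eq:sob} fails for small $\epsilon$. For $0<p<2$, take $\phi=e^{i\epsilon\cos x}$. The left side of \eqref{eq:sob} is a positive multiple of $\epsilon^p$, while the right side is $O(\epsilon^2)$. The case $p=2$ is Parseval's identity.

\subsection{Proof of Theorem~\ref{thm:sob} in finite dimensions}

The statements for $p<3$ carry over at once, so let $p\ge3$. The field $v=-i\bar\phi\nabla\phi$ is real, and $|\partial_e\phi|=|e\cdot v|$. For $e\in\Z^d\setminus\{0\}$, consider the restrictions $\phi_x(t)=\phi(x+te)$, $t\in\T$. Parseval's identity in $x$ gives
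\begin{equation}\label{eq:slice}
\av{|\widehat{\phi_x}(j)|^2}=\sum_{e\cdot n=j}|\hat\phi(n)|^2 .
\end{equation}
Thus $\phi_x\in H^{p/2}(\T)$ for almost every $x$. Averaging the one-dimensional inequality over $x$ yields
\begin{equation}\label{eq:dir}
\av{|e\cdot v|^p}\le\sum_n|e\cdot n|^p|\hat\phi(n)|^2 .
\end{equation}
In particular $v\in L^p$. Both sides are continuous and homogeneous in $e$, so \eqref{eq:dir} holds for all $e\in\R^d$. For $y\in\R^d$, the mean of $|e\cdot y|^p$ over unit vectors $e$ is a fixed positive multiple of $|y|^p$. Averaging \eqref{eq:dir} over the sphere therefore proves \eqref{eq:sob}.

Suppose equality holds for $p=3$. By continuity, it holds in \eqref{eq:dir} for every $e$. For $e\in\Z^d\setminus\{0\}$, almost every $\phi_x$ is then a finite Blaschke product or the conjugate of one. Its degree is $\frac1{2\pi}\int_0^{2\pi}e\cdot v(x+te)\,dt$. In the sense of distributions,
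\[
\partial_jv_k-\partial_kv_j=-i(\partial_j\bar\phi\,\partial_k\phi-\partial_k\bar\phi\,\partial_j\phi)=-i(v_jv_k-v_kv_j)=0 .
\]
Hence $\hat v(n)$ is parallel to $n$ for $n\ne0$. Averaging along $e$ retains only frequencies with $e\cdot n=0$, so the degree equals $e\cdot\hat v(0)$ for almost every $x$.

If $e\cdot\hat v(0)\ge0$, it follows that almost every $\phi_x$ has no negative frequencies. By \eqref{eq:slice}, $e\cdot n\ge0$ whenever $\hat\phi(n)\ne0$. Rational directions are dense, so every such $n$ is a nonnegative multiple of $\hat v(0)$. Thus $\phi$ is constant, or $\phi(x)=B(e^{ik\cdot x})$ with $k\ne0$, where $B\in H^{3/2}(\T)$ is unimodular and has no negative frequencies. Such a $B$ is a continuous inner function, hence a finite Blaschke product. The converse follows from the one-dimensional case. \qed

\subsection{Inner functions}

For an inner function $\Theta$, let $|\Theta'|$ denote the modulus of its angular derivative on the circle, with the value $\infty$ where that derivative does not exist.

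\begin{theorem}\label{thm:inner}
Let $\Theta=\sum_{n\ge0}\theta_nz^n$ be a finite Blaschke product. Then
\begin{align}
\sum_nn^p|\theta_n|^2&\le\av{|\Theta'|^p}&&\text{for }p\in(0,1]\cup[2,3],\label{eq:in1}\\
\sum_nn^p|\theta_n|^2&\ge\av{|\Theta'|^p}&&\text{for }p\in[1,2]\cup[3,\infty),\label{eq:in2}\\
\sum_{n\ge1}|\theta_n|^2\log n&\le\av{\log|\Theta'|}&&\text{if }\Theta(0)=0.\label{eq:in3}
\end{align}
Monomials give equality. Inequality \eqref{eq:in3}, and \eqref{eq:in1} for $p\le1$, hold for all inner functions.
\end{theorem}

By a theorem of Craizer \cite{Craizer}, the right side of \eqref{eq:in3} is the entropy of $\Theta$ as a measure-preserving map of the circle.

\begin{proof}
For a finite Blaschke product, both $\nu_1$ and $\nu$ are carried by $[0,\infty)$. By \eqref{eq:K}, $K_1$ vanishes on $(-\infty,0]$. Apply \eqref{eq:peano} to a test function equal to $(t+\epsilon)^p$ on $[0,\infty)$. Its fourth derivative there has the sign of $p(p-1)(p-2)(p-3)$. Since $K_1\ge0$, letting $\epsilon\downarrow0$ proves \eqref{eq:in1} and \eqref{eq:in2}. If $\Theta=z\Theta_1$, then $|\Theta'|=1+|\Theta_1'|$, and both measures are carried by $[1,\infty)$. The same argument applies to $\log t$, whose fourth derivative is negative, and proves \eqref{eq:in3}.

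For the general case we use two theorems of Frostman (see \cite{Mash}). First, a Blaschke product with zeros $z_j$ has $|B'(\zeta)|=\sum_j(1-|z_j|^2)/|\zeta-z_j|^2$ on the circle. Second, $\Theta_w=(\Theta-w)/(1-\bar w\Theta)$ is a Blaschke product for a dense set of $w$ in the disk. The chain rule gives $|\Theta_w'|\le\frac{1+|w|}{1-|w|}|\Theta'|$. Taking partial products of $\Theta_w$ for small $w$, we obtain finite Blaschke products $B_N\to\Theta$, locally uniformly, with $|B_N'|\le(1+1/N)|\Theta'|$. Their Taylor coefficients converge, and Fatou's lemma gives \eqref{eq:in1}. For \eqref{eq:in3}, approximate $\Theta_1$ in this way and multiply by $z$.
\end{proof}

\section{Discussion}

Every one-dimensional projection of the sampled power spectrum dominates the corresponding projection of the gradient distribution in the $4$-convex order. It decreases to that projection along $\tau,\tau/2,\tau/4,\dots$. For periodic gradients, this also quantifies the link with characteristic functions discussed informally in \cite{GRC}. Taking $e=\omega$ and applying \eqref{eq:peano} to $\cos t$ and $\sin t$, positivity of the kernel gives
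\[
\Bigl|\int e^{i\omega\cdot u}\,d\nu_\tau(u)-\av{e^{i\omega\cdot\nabla S}}\Bigr|
=\Bigl|\int e^{ic}K_\tau(c)\,dc\Bigr|
\le\frac{\tau^2}{24}\av{(\partial_\omega^2S)^2}.
\]

We leave two questions open. The inequality $K_\tau\ge K_{\tau/\lambda}$ holds for all $S$ when $\lambda$ is a power of two, and can fail when $\lambda$ is not an integer. We have not decided the other integers. Also, for $d\ge2$, nonnegative mixtures of functions $g(e\cdot u)$ with $g^{(4)}\ge0$ are always overestimated, but we have no description of all the functions of $u$ that are.

\appendix
\section{Proof of Lemmas}\label{app:lemmas}

\noindent\emph{1. Proof of Moment Lemma.}
Let $\phi=e^{iS/\tau}=\sum a_ne^{i(b+\tau n)\cdot x/\tau}$, $T=-i\tau\partial_e$ and $v=\partial_eS$. Parseval's identity gives
\[
\int(e\cdot u)^{j+k}\,d\nu_\tau=\av{T^j\phi\,\overline{T^k\phi}}.
\]
Now $T\phi=v\phi$ and $T^2\phi=(v^2-i\tau\partial_ev)\phi$, while $\av{v\,\partial_ev}=0$ by periodicity. The moments of orders $j\le3$ are therefore $\av{v^j}$, and the fourth moment is $\av{v^4}+\tau^2\av{(\partial_ev)^2}$. Similarly, as $\tau\to0$,
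\[
\int e^{it\,e\cdot u}\,d\nu_\tau=\av{e^{i(S(x+\tau te)-S(x))/\tau}}\longrightarrow\av{e^{itv}}.
\]
So the projections of $\nu_\tau$ converge weakly to the law of $v$. Their fourth moments are bounded for $\tau\le1$. Hence $|t-c|^3$ is uniformly integrable, and its integrals converge. \qed

\medskip\noindent\emph{2. Proof of Kernel Lemma.}
Both measures have finite moments of all orders. Continuity and rapid decrease therefore follow from \eqref{eq:K}, using $(t-c)_+^3$ for $c>0$ and $(c-t)_+^3$ for $c<0$. In both cases of the lemma, $g'''$ is locally absolutely continuous. Taylor's formula writes $g(t)$ as a cubic polynomial plus
\[
\frac16\int_0^\infty g^{(4)}(c)(t-c)_+^3\,dc+\frac16\int_{-\infty}^0g^{(4)}(c)(c-t)_+^3\,dc .
\]
Applying $\E_{\tau,e}$ and Fubini's theorem gives \eqref{eq:peano}. The choice $g(t)=t^4$ gives $\int K_\tau$. \qed

\medskip\noindent\emph{3. Proof of Line Lemma.}
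The measure $\nu_\tau$ gives $b+j\tau n$ the mass $J_j(2\epsilon)^2$, where $J_j$ is the Bessel function. We have $|J_j(2\epsilon)|\le|\epsilon|^{|j|}/|j|!$ and $J_{\pm1}(2\epsilon)^2=\epsilon^2+O(\epsilon^4)$. Also $\nabla S=b-2\epsilon\tau n\sin(n\cdot x)$. It follows that
\[
\lim_{\epsilon\to0}\epsilon^{-2}\E_\tau(f)=f(b+\tau n)+f(b-\tau n)-2f(b)-\tau^2\partial_n^2f(b).
\]
By Taylor's theorem this equals $\frac{\tau^4}{12}\partial_n^4f(\xi)$ for some $\xi$ on the segment. If the error is always nonnegative, letting $\tau\to0$ gives $\partial_n^4f(b)\ge0$. Homogeneity and the density of rational directions give \eqref{eq:line}. \qed

\medskip\noindent\emph{4. Proof of Rigidity Lemma.}
Write $a_n=\hat\phi(n)$ and $\phi=a_0+\alpha+\beta$, where $\alpha$ contains the positive frequencies and $\beta$ the negative ones. If either is zero, then $\phi$ or $\bar\phi$ is a continuous inner function, and we are done. Suppose both are nonzero.

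The function $W^\phi_r$ is piecewise linear, with slope
\[
\sum_{|n+r/2|>s}\operatorname{sgn}(n+r/2)\,a_{n+r}\overline{a_n}.
\]
For $j>k\ge1$, take $r=j+k$. The slope has no jump at $s=(j-k)/2\in(0,r/2)$, so $a_j\overline{a_{-k}}=a_k\overline{a_{-j}}$. The sequences $(a_j)_{j\ge1}$ and $(\overline{a_{-j}})_{j\ge1}$ are therefore proportional. In other words, $\beta=\lambda\bar\alpha$ for some complex $\lambda\ne0$.

The slope also vanishes just to the left of $s=r/2$, so
\[
\sum_{n\ge0}a_{n+r}\overline{a_n}=\sum_{n\le-r}a_{n+r}\overline{a_n}\qquad(r\ge1).
\]
Thus the real function $|a_0+\alpha|^2-|a_0+\beta|^2$ has no positive frequencies, and equals a constant $C$. Almost every value $w$ of $\alpha$ consequently satisfies
\[
|a_0+w+\lambda\bar w|=1,\qquad |a_0+w|^2-|a_0+\lambda\bar w|^2=C .
\]
If $|\lambda|=1$, the map $w\mapsto a_0+w+\lambda\bar w$ has a line as its range, so $\phi$ takes at most two values. If $|\lambda|\ne1$, the first equation describes a noncircular ellipse. The second describes a circle, a point or the empty set, so $\phi$ takes at most four values. In both cases the continuous function $\phi$ is constant, contradicting $\alpha\ne0$. \qed

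\section{Proof of Proposition~\ref{prop:limits}}\label{app:examples}

\noindent\emph{1. Ratios that are not integers.}
Fix $0<\rho<1$, write $z=e^{ix}$, and let $S=x-2\arg(1-\rho z)$. Then $e^{iS}=(z-\rho)/(1-\rho z)$. Both $\nu_1$ and $\nu$ are carried by $[0,\infty)$, so $K_1(0)=0$.

If $K_{1/\lambda}(0)\le0$, then \eqref{eq:K} shows that $\nu_{1/\lambda}$ is also carried by $[0,\infty)$. The function $e^{i\lambda S_0}=(1-\rho/z)^\lambda(1-\rho z)^{-\lambda}$ then has only finitely many negative frequencies. The same is true of its product with $(1-\rho z)^\lambda$. So the binomial series of $(1-\rho/z)^\lambda$ terminates, and $\lambda$ is an integer.

\medskip\noindent\emph{2. The line condition is not sufficient.}
It is enough to treat $d=2$, since further variables can be ignored. On the half-plane $u_1>0$, the function $f_0(u)=u_2^2/u_1$ satisfies
\[
\partial_k^4f_0=24\,k_1^2(k_1u_2-k_2u_1)^2/u_1^5\ge0 .
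\]
We first show that $f_0$ can be underestimated, and then modify it to a test function on $\R^2$.

Let $z=e^{ix_1}$, and let $\rho=\rho(x_2)\in(0,1)$ be smooth, periodic and nonconstant. Put $\sigma=\sqrt{1-\rho^2}$ and $S=2x_1-2\arg(1-\rho z)$. Then
\[
e^{iS}=-\rho z+\sum_{j\ge1}(1-\rho^2)\rho^{j-1}z^{j+1},\qquad
\nabla S=\Bigl(1+\frac{1-\rho^2}{|1-\rho z|^2},\ \frac{2\rho'\sin x_1}{|1-\rho z|^2}\Bigr).
\]
Both $\nu_1$ and $\nu$ are carried by $\{u_1\ge1\}$. Parseval's identity in $x_2$ gives $\int f_0\,d\nu_1=\av{(\rho')^2A(\rho)}$, where
\begin{align*}
A(\rho)&=1+\sum_{j\ge1}\frac{\bigl((j-1)\sigma^2\rho^{j-2}-2\rho^j\bigr)^2}{j+1}\\
&\le1+\sigma^4\sum_{j\ge2}(j-1)\rho^{2j-4}+4\sum_{j\ge1}\frac{\rho^{2j}}j
=2+8\log\frac1\sigma .
\end{align*}
On the other hand, $\int f_0\,d\nu=\av{(\rho')^2D(\rho)}$, where
\[
D(\rho)=\frac1{2\pi}\int_0^{2\pi}\frac{2\sin^2x\,dx}{(1-2\rho\cos x+\rho^2)(1-\rho\cos x)}
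=\frac2{\sigma(1+\sigma)}\ge\frac1\sigma .
\]
Here we used partial fractions and the formula $\frac1{2\pi}\int_0^{2\pi}\frac{\sin^2x}{a-\cos x}\,dx=a-\sqrt{a^2-1}$ for $a>1$. Choose $\rho$ so close to $1$ that $\sigma\le1/100$ everywhere. Then $A<D$, and $\int f_0\,d(\nu_1-\nu)<0$.

Let $\chi$ be a smooth function with $\chi(t)=1/t$ for $t\ge\frac12$ and $\chi(t)=0$ for $t\le0$. Put $q(u)=|u|^4+|u|^8$ and
\[
f(u)=\chi(u_1)u_2^2+\delta q(u)+N(1-u_1)_+^6 .
\]
This is a test function, and it equals $f_0+\delta q$ on $\{u_1\ge1\}$. Fix $\delta>0$ so small that $\E_1(f)<0$. This choice does not depend on $N$.

It remains to choose $N>0$ so that \eqref{eq:line} holds. Let $|k|=1$. Writing $|u|^8$ as a multiple of the mean of $(e\cdot u)^8$ over unit vectors $e$ shows that $\partial_k^4q\ge c_0(1+|u|^4)$ for some $c_0>0$. Outside the strip $0\le u_1\le\frac12$, each of the three terms of $f$ satisfies \eqref{eq:line}. Inside the strip, $\partial_k^4(1-u_1)_+^6\ge90k_1^4$, and for some constant $C$,
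\begin{align*}
\bigl|\partial_k^4(\chi(u_1)u_2^2)\bigr|
&=\bigl|\chi^{(4)}k_1^4u_2^2+8\chi'''k_1^3k_2u_2+12\chi''k_1^2k_2^2\bigr|\\
&\le Ck_1^2(1+|u|^4)^{1/2}
\le c_0\delta(1+|u|^4)+\frac{C^2}{4c_0\delta}k_1^4 .
\end{align*}
Any $N$ with $90N\ge C^2/(4c_0\delta)$ therefore gives \eqref{eq:line} on all of $\R^2$. \qed

\end{document}
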